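# On the index of the relaxations in robust semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

To a real symmetric $n\times n$ matrix $G(\delta)$, polynomial in $\delta\in[-1;+1]^m$, Bliman attached a sequence of linear matrix inequalities, one of which is solvable if and only if $G$ is positive definite on the cube. We determine how far one has to go in this sequence. Suppose that $G$ is positive definite and of norm at most 1 on the cube, and of degree less than $k$ in each variable. Then every index $l\ge C_m\,k\,\max_\delta(\lambda_1\lambda_3)^{-1/4}$ suffices. Here $\lambda_1,\lambda_3$ are the smallest and third smallest eigenvalues of $G(\delta)$, with $\lambda_3=1$ if $n\le2$, and $C_m$ depends on $m$ only. For $m\ge2$, $n\ge2$, $k\ge3$, the bound is optimal in the worst case, up to the value of $C_m$. For a strictly feasible robust semidefinite program with attained optimum, it follows that the relaxations converge at rate $O(l^{-4})$ if the optimal constraint matrix has corank at most two throughout the cube. An example of corank three shows that the known rate $O(l^{-2})$ cannot be improved in general.

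**Keywords:** semidefinite programming, robust optimization, matrix sums of squares, degree bounds

**AMS subject classifications:** 90C22, 90C23, 47A68, 42A05

## 1 Introduction

Many questions of robust control and robust optimization require a symmetric matrix $G(\delta)$ to be positive definite for all values of a bounded parameter $\delta$. When $G$ is polynomial and $\delta$ ranges over a cube, Bliman [3, Theorem 2] proved that this property is equivalent to the solvability of some member of an explicit sequence of linear matrix inequalities (LMIs). Related existence results are the factorization theorem of Dritschel [8] and the matrix Positivstellensatz of Scherer and Hol [16]. With $m$ parameters and $G$ of size $n$, the LMI of index $l$ has size $l^mn$. The cost of the method is thus governed by the first solvable index, which is not estimated in [3].

Estimates have since been obtained in terms of the margin $\varepsilon$, the minimum of the smallest eigenvalue of the normalized matrix. The kernel method of Fang and Fawzi [10] was carried to the cube by Laurent and Slot [13] and to the torus by Bach and Rudi [2]. Its matrix version, due to Bach [1, Appendix A], gives certificates of degree $O(\varepsilon^{-1/2})$. To our knowledge, this is the best general order available for $n\ge2$. Error bounds for other matrix relaxations may be found in [12, 14]. In two variables, even semidefinite matrices admit a factorization, but without degree bound [9].

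More is known for *scalar* polynomials. Zhao and Gan [17] on the torus, and Blomenhofer et al. [4] on the cube, recently showed that degree $O(\varepsilon^{-1/4})$ suffices, and that this order is optimal in four variables. This leaves open which of the two exponents is the right one for matrices.

We show that the answer is decided by the *third* eigenvalue: an index of order $\max_\delta(\lambda_1\lambda_3)^{-1/4}$ suffices, uniformly in $n$. The bound contains both orders just quoted. It extends the exponent $1/4$ to real $2\times2$ matrices, and to real matrices of any size whose third eigenvalue stays away from zero. For $m\ge2$ and $n\ge3$, it is sharp simultaneously in $\lambda_1$, in $\lambda_3$ and in the degree (assumed at least 2).

The main new tool is an explicit Gram matrix that depends *linearly* on a scalar trigonometric polynomial, and is positive semidefinite up to a fourth-order error whenever the polynomial is nonnegative. This is an inequality in the spirit of Fefferman and Phong [11]. Linearity lets us apply the one-variable Fejér–Riesz theorem to the direction of $u\in\mathbb R^2$ in $u^TGu$. The threshold between two and three is therefore the one known for biquadratic forms since Calderón [5] and Choi [6].

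Notations are gathered in §2. The main result, Theorem 2, is stated and proved in §3, and its sharpness is established in §4 (Theorem 6). Representations by sums of squares are deduced in §5 (Theorem 8), and convergence rates for robust semidefinite programs in §6 (Corollary 9). The Appendix proves an auxiliary lemma on cubic polynomials.

## 2 Notations

We write $\mathcal S^n$ and $\mathcal H^n$ for the real symmetric and the hermitian matrices of size $n$, ordered in the semidefinite sense. The transpose, conjugate transpose and operator norm of $M$ are $M^T$, $M^H$ and $\|M\|$. Eigenvalues are numbered increasingly: $\lambda_1\le\lambda_2\le\cdots$. We put $\langle y\rangle=(1+|y|^2)^{1/2}$. The letters $c,C$, with or without index, denote positive constants that *depend on $m$ only*.

As in [3], let $v^{[l]}=(1,v,\dots,v^{l-1})^T$, $\hat J_l=(I_l\ \ 0_{l\times1})$ and $\check J_l=(0_{l\times1}\ \ I_l)$, and let $M^{p\otimes}$ be the $p$-th Kronecker power of $M$.

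A trigonometric polynomial on $\mathbb T^m=(\mathbb R/2\pi\mathbb Z)^m$ has *degree at most $r$* if its frequencies lie in $[-r;r]^m$. We denote by $\Sigma_r$ the set of products $P^HP$, where $P$ is a rectangular complex matrix of such polynomials. For each matrix size, $\Sigma_r$ is a closed convex cone.

The Fourier transform is $\hat g(\xi)=\int g(y)e^{-i\xi\cdot y}dy$, and $|g|_4=\max_{|\alpha|=4}\sup\|\partial^\alpha g\|$. We fix two real even Schwartz functions $\phi$ and $V$ on $\mathbb R^m$, as follows.

- The transform $\psi=\hat\phi$ is nonnegative and supported in $[-\frac12;\frac12]^m$, and $\int\phi^2=1$.
- The transform $\hat V$ equals 1 on $[-\frac12;\frac12]^m$ and is supported in $[-1;1]^m$.

For a smooth periodic matrix function $U$, the function $U_r(x)=\int V(y)U(x-y/r)\,dy$ is a trigonometric polynomial of degree at most $r$. The moments of $V$ of positive order vanish, so Taylor's formula gives
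$$\|U-U_r\|\le Cr^{-4}|U|_4,\qquad |U_r|_4\le C|U|_4. \tag{1}$$

## 3 Index of the positiveness test for matrix-valued polynomials

Let $G:\mathbb R^m\to\mathcal S^n$ be polynomial, of degree at most $k-1$ in each variable, with $k\ge2$. Put $Z_l=z_m^{[l]}\otimes\dots\otimes z_1^{[l]}\otimes I_n$. The map $R\mapsto Z_l^HRZ_l$ identifies the matrices of size $l^mn$ with the $n\times n$ matrix polynomials of degree at most $l-1$ in each $z_j$ and each $\bar z_j$. By [3, Lemma 1], Bliman's coefficient matrix $G_l\in\mathcal S^{l^mn}$, $l\ge k$, is the one for which
$$Z_l^HG_lZ_l=\prod_{j=1}^m\Big(\frac{1+|z_j|^2}2\Big)^{l-k}G\Big(\frac{z+\bar z}2\Big),\qquad z\in\mathbb C^m.$$
Let $\hat E_i=\hat J_{l-1}^{(m-i+1)\otimes}\otimes I_{l^{i-1}n}$ and $\check E_i=\hat J_{l-1}^{(m-i)\otimes}\otimes\check J_{l-1}\otimes I_{l^{i-1}n}$. The LMI of index $l$ in [3] asks for real symmetric matrices $Q_1,\dots,Q_m$ such that
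$$G_l+\sum_{i=1}^m\big(\hat E_i^TQ_i\hat E_i-\check E_i^TQ_i\check E_i\big)>0. \tag{2}$$
The unknowns in (2) need not describe all the Gram matrices of $G$. We first check that this restriction is harmless.

**Lemma 1.** *Let $F(x)=G(\cos x_1,\dots,\cos x_m)$.*

*(i) If (2) is solvable for the index $l$, then $F>0$ and $F\in\Sigma_{l-1}$.*

*(ii) If $F-\varepsilon I_n\in\Sigma_r$ for some $\varepsilon>0$, then (2) is solvable for every $l\ge\max\{2r+2,k+1\}$.* ■

*Proof.* Since $\check E_iZ_l=z_i\hat E_iZ_l$, the $i$-th term of the sum in (2) corresponds to the polynomial $(1-|z_i|^2)q_i$, where $q_i=(\hat E_iZ_l)^HQ_i(\hat E_iZ_l)$. Taking $z_j=e^{ix_j}$ gives (i).

When $Q_i$ ranges over the complex matrices, $q_i$ ranges over all matrix polynomials of degree at most $l-2$ in $z_j$ and $\bar z_j$ for $j\ge i$, and at most $l-1$ for $j<i$.

To prove (ii), write $F-\varepsilon I_n=P^HP$. After multiplication by a monomial, $P$ is a polynomial in $z$ of degree at most $l-2$ in each variable. Define $R>0$ by
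$$Z_l^HRZ_l=P(z)^HP(z)+\varepsilon l^{-m}Z_l^HZ_l.$$
The polynomial $Z_l^H(R-G_l)Z_l$ vanishes on the torus, and its monomials $\bar z^az^b$ satisfy $|a_j-b_j|\le l-2$ for all $j$.

Divide this polynomial by $1-|z_m|^2$, then the remainder by $1-|z_{m-1}|^2$, and so on. The division by $1-|z_j|^2$ replaces $\bar z_j^{a_j}z_j^{b_j}$ by a pure power of $z_j$ or $\bar z_j$, with exponent $|a_j-b_j|$. Both the quotient and the remainder then have degree at most $l-2$ in $z_j$ and $\bar z_j$. The successive quotients are therefore admissible polynomials $q_m,\dots,q_1$. The last remainder is zero, because its monomials restrict to distinct characters of the torus.

Thus $R$ equals the left-hand side of (2) for some complex $Q_i$. The real parts of their hermitian parts solve (2). □

We can now state the main result. The normalization $\|G\|\le1$ is no restriction, as (2) is homogeneous.

**Theorem 2.** *For every $m\ge1$ there is a constant $C_m$ with the following property. Let $n\ge1$ and $k\ge2$, and let $G:\mathbb R^m\to\mathcal S^n$ be polynomial of degree at most $k-1$ in each variable, with $0<G(\delta)\le I_n$ on $[-1;+1]^m$. Put*
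$$\omega=\min_{\delta\in[-1;+1]^m}\lambda_1(G(\delta))\,\lambda_3(G(\delta)),$$
*where $\lambda_3=1$ if $n\le2$. Then LMI (2) is solvable for every index*
$$l\ \ge\ C_m\,k\,\omega^{-1/4}.$$
■

Together with Lemma 1(i), this contains the equivalence in [3, Theorem 2]. With $\varepsilon=\min\lambda_1$, one always has $\omega\ge\varepsilon^2$, which gives back the order $\varepsilon^{-1/2}$. If $n\le2$, or if $\lambda_3$ is bounded below, the order is $\varepsilon^{-1/4}$. The guaranteed size of the LMI then drops from $O(\varepsilon^{-m/2})$ to $O(\varepsilon^{-m/4})$. We make no attempt to evaluate $C_m$.

*Proof of Theorem 2.* We prove the following statement, in which $\omega$ is the minimum of $\lambda_1\lambda_3$ over $\mathbb T^m$.

$(\mathcal P)$ *If $F:\mathbb T^m\to\mathcal S^n$ is a trigonometric polynomial of degree at most $d$, with $d\ge1$ and $0<F\le I_n$, then $F-\varepsilon I_n\in\Sigma_{Cd\omega^{-1/4}}$ for some $\varepsilon>0$.*

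As $\omega\le1$, the theorem follows by Lemma 1(ii). There are four steps.

1. A Gram matrix, linear in a scalar polynomial, is shown to be almost semidefinite when the polynomial is nonnegative.
2. Spectral factorization then settles the case of $2\times2$ matrices.
3. Near each point, a Schur complement reduces $F$ to that case. This gives local approximations by squares.
4. The local approximations are glued together, and the remainder is written as an exact sum of squares.

• **1.** Define $K_0$ by $\hat K_0=\psi^4$, and put $K=K_0\cdot(\phi*\phi)$. The transform $\kappa=\hat K=(2\pi)^{-m}\psi^4*\psi^2$ is smooth, nonnegative, supported in $[-1;1]^m$ and positive at 0. Hence
$$\nu_r=\sum_{a\in\mathbb Z^m}\kappa(a/r)\ge cr^m\qquad\text{for every integer } r\ge1.$$
Let $f=\sum f_ae^{ia\cdot x}$ be a real trigonometric polynomial of degree at most $r$. We define a hermitian matrix $\Gamma_r(f)$, indexed by $a,b\in\mathbb Z^m\cap[-2r;2r]^m$, by
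$$\Gamma_r(f)_{ab}=\frac{f_{a-b}}{\nu_r}\left[\frac{\kappa(a/r)+\kappa(b/r)}2-\frac{a-b}{4r}\cdot\big(\nabla\kappa(a/r)-\nabla\kappa(b/r)\big)\right]. \tag{3}$$
The right-hand side vanishes for all other pairs $(a,b)$. When it is summed with $a-b$ fixed, the gradient terms cancel. With the column vector $e(x)=(e^{-ib\cdot x})_b$, we get
$$e(x)^H\Gamma_r(f)\,e(x)=f(x). \tag{4}$$

**Proposition 3.** *If $f\ge0$, then $\Gamma_r(f)\ge-Cr^{-m-4}|f|_4\,I$.* ■

The proof uses the next lemma. A completion of cubics into sums of squares also underlies the scalar bound in [17, §10], and we claim no novelty for it. A proof is given in the Appendix.

**Lemma 4.** *Let $B>0$, and let $p$ be a real polynomial of degree at most 3 with $p(y)+B|y|^4\ge0$ on $\mathbb R^m$. Then $p=\sum_j(L_j^2+2L_jM_j)$, for finitely many real affine functions $L_j$ and real quadratic forms $M_j$ with $\sum_j\|M_j\|^2\le CB$.* ■

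*Proof of Proposition 3.* Let $g$ be a smooth real function with $|g|_4<\infty$, and $w$ a Schwartz function. Put
$$g^\sharp(y,y')=\tfrac12\big(g(y)+g(y')\big)-\tfrac14\big(\nabla g(y)-\nabla g(y')\big)\cdot(y-y'),$$
$$\mathcal B(g,w)=\iint\overline{w(y)}\,g^\sharp(y,y')\,K_0(y-y')\,w(y')\,dy\,dy'.$$
This quantity is real, and linear in $g$. We claim that
$$g\ge0,\quad |g|_4\le B\quad\Longrightarrow\quad\mathcal B(g,w)\ge-CB\,\|\langle y\rangle^4w\|_{L^2}^2. \tag{5}$$

Let $L$ be affine and $M$ a quadratic form. Since $\nabla L\cdot(y-y')=L(y)-L(y')$, direct computation gives
$$(L^2)^\sharp=L(y)L(y'),\qquad (LM)^\sharp=L(y)N(y,y')+L(y')N(y',y),$$
where $N(y,y')=\frac14\big[M(y)+M(y')-\nabla M(y)\cdot(y-y')\big]$. By the first identity and Plancherel's theorem,
$$\mathcal B(L^2,w)=(2\pi)^{-m}\|\psi^2\,\widehat{Lw}\|_{L^2}^2.$$

Expand $N(y,y')=\sum_{|\alpha|\le2}(y-y')^\alpha N_\alpha(y')$, where $|N_\alpha(y')|\le C\|M\|\langle y'\rangle^2$. The transform of $y^\alpha K_0$ is $i^{|\alpha|}\partial^\alpha(\psi^4)$, whose modulus is at most $C\psi^2$ for $|\alpha|\le2$. This is the reason for the fourth power in the definition of $K_0$. The Cauchy–Schwarz inequality now yields
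$$|\mathcal B(LM,w)|\le C\|M\|\,\|\psi^2\,\widehat{Lw}\|_{L^2}\,\|\langle y\rangle^2w\|_{L^2}.$$
Completing the square, we obtain a bound that does not involve $L$:
$$\mathcal B(L^2+2LM,w)\ge-C\|M\|^2\,\|\langle y\rangle^2w\|_{L^2}^2. \tag{6}$$

Let $g$ be as in (5), where we may take $B>0$, and let $p$ be its Taylor polynomial of order 3 at 0. Then $p+CB|y|^4\ge0$. Lemma 4 and (6) give $\mathcal B(p,w)\ge-CB\|\langle y\rangle^2w\|_{L^2}^2$.

Moreover $|g-p|\le CB|y|^4$ and $|\nabla(g-p)|\le CB|y|^3$, so that $|(g-p)^\sharp|\le CB\langle y\rangle^4\langle y'\rangle^4$. As $K_0$ is integrable, Young's inequality gives $|\mathcal B(g-p,w)|\le CB\|\langle y\rangle^4w\|_{L^2}^2$. This proves (5).

Now let $(v_a)$ be a vector, and $v(x)=\sum v_ae^{ia\cdot x}$. From $\int K(s)e^{-i\xi\cdot s}ds=\kappa(\xi)$ and $\int sK(s)e^{-i\xi\cdot s}ds=i\nabla\kappa(\xi)$, one obtains term by term
$$\nu_r\sum_{a,b}\bar v_a\Gamma_r(f)_{ab}v_b=\frac1{(2\pi)^m}\int_{\mathbb T^m}\int_{\mathbb R^m}\overline{v(x)}\,f^\sharp\Big(x,x-\frac sr\Big)K(s)\,v\Big(x-\frac sr\Big)\,ds\,dx.$$
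Insert $K(s)=K_0(s)\int\phi(y)\phi(y-s)\,dy$, and substitute $x=t+y/r$ and $s=y-y'$. The operation $\sharp$ commutes with affine changes of variable, so the right-hand side becomes
$$\frac1{(2\pi)^m}\int_{\mathbb T^m}\mathcal B(g_t,w_t)\,dt,\qquad g_t(y)=f(t+y/r),\quad w_t(y)=\phi(y)\,v(t+y/r).$$
Here $g_t\ge0$ and $|g_t|_4=r^{-4}|f|_4$. By Parseval's identity, the mean over $t$ of $\|\langle y\rangle^4w_t\|_{L^2}^2$ equals $\|\langle y\rangle^4\phi\|_{L^2}^2\sum|v_a|^2$. The proposition follows from (5) and $\nu_r\ge cr^m$. □

• **2.** We now use the linearity of $\Gamma_r$.

**Proposition 5.** *Let $r\ge1$ be an integer, and let $S:\mathbb T^m\to\mathcal S^2$ be a trigonometric polynomial of degree at most $r$ with $S\ge0$. Then $S+Cr^{-4}|S|_4I_2\in\Sigma_{2r}$.* ■

*Proof.* Let $\beta=Cr^{-m-4}|S|_4$, with the constant of Proposition 3. For every $u\in\mathbb R^2$,
$$\mathcal N(u)=\Gamma_r(u^TSu)+\beta|u|^2I\ge0.$$
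By linearity, the entries of $\mathcal N$ are quadratic forms in $u$. Hence $\mathcal N(\cos\varphi,\sin\varphi)=T_1^H\bar\zeta+T_0+T_1\zeta$, with $\zeta=e^{2i\varphi}$ and constant matrices $T_0,T_1$.

The matrix Fejér–Riesz theorem [15] states that such an expression, if positive semidefinite for $|\zeta|=1$, equals $(Y_0+Y_1\zeta)^H(Y_0+Y_1\zeta)$ for some constant matrices $Y_0,Y_1$. With $X_1=Y_0+Y_1$ and $X_2=i(Y_1-Y_0)$, this reads
$$\mathcal N(u)=(u_1X_1+u_2X_2)^H(u_1X_1+u_2X_2).$$
Let $P(x)$ be the matrix with columns $X_1e(x)$ and $X_2e(x)$. By (4), for all real $u$,
$$u^TS(x)u+\beta(4r+1)^m|u|^2=|P(x)u|^2.$$
Therefore $S+\beta(4r+1)^mI_2=\frac12(P^HP+\bar P^H\bar P)\in\Sigma_{2r}$. □

• **3.** Let $F$ be as in $(\mathcal P)$. We may assume $n\ge3$: otherwise we treat $\operatorname{diag}(F,I_2)$, which has the same $\omega$, and extract the first block. Define the functions
$$\mu=\lambda_3(F),\qquad D=F+\mu I,\qquad W=\omega\mu^{-2}D,\qquad\rho=\sqrt\mu/d.$$
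We have $\omega\le\mu^2\le1$. Also $D\le(2\mu/\lambda_1)F\le(2\mu^2/\omega)F$, that is, $F\ge W/2$.

We first show that the weight $W$ varies slowly. Bernstein's inequality gives $\|\partial^\alpha F\|\le d^{|\alpha|}$. For $u\in\mathbb R^n$, the function $u^TFu$ is nonnegative, with second derivatives at most $d^2|u|^2$ in modulus. Hence
$$|\nabla(u^TFu)|^2\le Cd^2|u|^2\,u^TFu. \tag{7}$$
By Taylor's formula, $F(x)\le2F(t)+Cd^2|x-t|^2I$ for all $x,t\in\mathbb R^m$. The monotonicity of eigenvalues then gives
$$\mu(x)\le2\mu(t)+Cd^2|x-t|^2,\qquad D(x)\le2D(t)+Cd^2|x-t|^2I. \tag{8}$$

Note that $d^2=\mu(t)/\rho(t)^2$ and $\mu(t)I\le D(t)$. If $|x-t|\le c_1\rho(t)$ with $c_1$ small, then (8), used in both directions, yields $\mu(x)\le3\mu(t)$ and $D(t)\le4D(x)$. Consequently,
$$F(x)\ge\tfrac1{72}W(t)\qquad\text{for }|x-t|\le c_1\rho(t). \tag{9}$$

Put $h=\theta\omega^{1/4}/d$, where $\theta\in(0;1]$ will be chosen in step 4. Until then, no constant depends on $\theta$. Since $h\le\rho$ everywhere, (8) gives $D(x)\le C\langle(x-t)/h\rangle^2D(t)$ and $\mu(t)\le C\langle(x-t)/h\rangle^2\mu(x)$. Hence
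$$W(x)\le C\,\langle(x-t)/h\rangle^6\,W(t)\qquad\text{for all }x,t. \tag{10}$$

We claim that for every $t$ there is a matrix function $P_t(y)$, a finite combination of exponentials $e^{i\beta\cdot y}$ with $\beta\in[-4;4]^m$, such that for all $y\in\mathbb R^m$
$$\pm\Big(F(t+hy)-\tfrac1{72}W(t)-P_t(y)^HP_t(y)\Big)\le C\theta^4\langle y\rangle^4\,W(t). \tag{11}$$

Fix $t$, and write $\mu,D,W,\rho$ for the values at $t$. Let
$$\Phi(\xi)=D^{-1/2}\Big(F(t+\rho\xi)-\tfrac1{72}W\Big)D^{-1/2}.$$
This function has the following properties.

- By (9), $\Phi(\xi)\ge0$ for $|\xi|\le c_1$.
- Its first derivatives at 0 are bounded by $C$. Indeed, apply (7) to $u=D^{-1/2}u'$ with $|u'|=1$, for which $|u|^2\le1/\mu$ and $u^TF(t)u\le1$.
- Its derivatives of order $j\ge2$ are bounded everywhere by $(\rho d)^j/\mu\le1$.
- The eigenvalues of $\Phi(0)$ are $\lambda_i/(\lambda_i+\mu)-\omega/(72\mu^2)$, where $\lambda_i=\lambda_i(F(t))$. They lie in $[0;1]$, and exceed $1/3$ for $i\ge3$.

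Take an orthonormal eigenbasis of $F(t)$, with the two smallest eigenvalues last, and split $\Phi$ into blocks of sizes $n-2$ and 2. On a ball $|\xi|\le c_2$, with $c_2\le\min\{c_1,1\}$, we have $\frac14I\le\Phi_{11}\le CI$. On this ball,
$$\Phi=\Theta^T\Theta+\begin{pmatrix}0&0\\0&S\end{pmatrix},\qquad\Theta=\begin{pmatrix}\Phi_{11}^{1/2}&\Phi_{11}^{-1/2}\Phi_{12}\end{pmatrix},\qquad S=\Phi_{22}-\Phi_{12}^T\Phi_{11}^{-1}\Phi_{12}\ge0.$$
The derivatives of $\Theta$ and $S$ of order at most 4 are bounded there by $C$. To see that the bound is independent of $n$, write $\Phi_{11}^{\pm1/2}$ as Cauchy integrals of the resolvent over a fixed contour in the right half-plane.

Let $\chi$ be a fixed smooth cutoff, supported in $|\xi|<c_2$ and equal to 1 for $|\xi|\le c_2/2$. Extend $\chi\Theta$ and $\chi^2S$ periodically. Put $\eta=h/\rho\le1$ and $r=\lceil1/\eta\rceil$. By (1), the polynomial $(\chi^2S)_r+C\eta^4I_2$ is positive semidefinite, with fourth derivatives bounded by $C$. Proposition 5 then shows that, for a suitable $C_1$,
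$$\sigma=(\chi\Theta)_r^T(\chi\Theta)_r+\begin{pmatrix}0&0\\0&(\chi^2S)_r+C_1\eta^4I_2\end{pmatrix}\in\Sigma_{2r}.$$

By (1) again, $\|\Phi-\sigma\|\le C\eta^4$ for $|\xi|\le c_2/2$. For all other $\xi$, we have $\|\Phi\|+\|\sigma\|\le C\langle\xi\rangle^2\le C|\xi|^4$. Thus
$$\|\Phi(\eta y)-\sigma(\eta y)\|\le C\eta^4\langle y\rangle^4\qquad\text{for all }y.$$
Multiply on both sides by $D^{1/2}$. Since $\eta^4D=\theta^4W$ and $2r\eta\le4$, we obtain (11).

• **4.** Let $g$ be a Schwartz matrix function whose transform is supported in $[-b;b]^m$. By Poisson's formula,
$$g_\beta(x)=\sum_{j\in\mathbb Z^m}g(x+2\pi j)\,e^{-i\beta\cdot(x+2\pi j)}=(2\pi)^{-m}\sum_{a\in\mathbb Z^m}\hat g(a+\beta)\,e^{ia\cdot x}.$$
Parseval's identity in the variable $\beta$ therefore gives
$$\sum_{j\in\mathbb Z^m}g(x+2\pi j)^Hg(x+2\pi j)=\int_{[0;1]^m}g_\beta(x)^Hg_\beta(x)\,d\beta\ \in\ \Sigma_{b+1}. \tag{12}$$

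Assume that $2\pi/h$ is an integer, and choose $P_t$ to depend only on $t$ modulo $2\pi\mathbb Z^m$. With $y_t=(x-t)/h$, put
$$T(x)=\sum_{t\in h\mathbb Z^m}\phi(y_t)^2P_t(y_t)^HP_t(y_t),\qquad\Delta=F-T.$$
The function $T$ is a finite sum of expressions (12) with $b=5/h$. As $h\le1/d\le1$, we have $T\in\Sigma_{6/h}$, and $\Delta$ is a trigonometric polynomial of degree at most $12/h$.

The transform of $\phi^2$ is supported in $[-1;1]^m$, so Poisson's formula gives $\sum_t\phi(y_t)^2=1$. By (11),
$$\pm\Big(\Delta(x)-\tfrac1{72}\sum_t\phi(y_t)^2W(t)\Big)\le C\theta^4\sum_t\phi(y_t)^2\langle y_t\rangle^4W(t).$$
By (10), $c\langle y_t\rangle^{-6}W(x)\le W(t)\le C\langle y_t\rangle^6W(x)$. Furthermore $\sum_t\phi(y_t)^2\langle y_t\rangle^{10}\le C$, and so $\sum_t\phi(y_t)^2\langle y_t\rangle^{-6}\ge c$ by Jensen's inequality. It follows that
$$(c_3-C_3\theta^4)\,W\le\Delta\le CW.$$

Fix $\theta_0\in(0;1]$ with $C_3\theta_0^4\le c_3/2$. Choose $\theta\in[\theta_0/2;\theta_0]$ such that $2\pi/h$ is an integer. This is possible because $2\pi/h$ sweeps an interval of length at least $2\pi$. Then $1/h\le Cd\omega^{-1/4}$ and $\Delta>0$, and (10) gives
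$$\Delta(x-hy)\le C_4\langle y\rangle^6\Delta(x). \tag{13}$$

It remains to write $\Delta$ as a sum of squares. We invert a squared kernel, as in [10, 2, 1], but measure the error relative to $\Delta$ itself. For small $s>0$, define a real Schwartz function $\Psi_s$ by
$$\hat\Psi_s(\xi)=\hat V(\xi/24)\Big(1/\widehat{\phi^2}(s\xi)-1\Big).$$
Since $\widehat{\phi^2}(0)=1$, the function $\Psi_s$ tends to 0 in the Schwartz space as $s\to0$. Fix $s$, depending on $m$ only, such that $C_4\int|\Psi_s|\langle y\rangle^6dy\le\frac12$. By (13),
$$\tilde\Delta(x)=\Delta(x)+\int\Psi_s(y)\,\Delta(x-hy)\,dy\ \ge\ \tfrac12\Delta(x)\ \ge\ \varepsilon I$$
for some $\varepsilon>0$.

Every frequency $a$ of $\Delta$ satisfies $\widehat{\phi^2}(sha)\big(1+\hat\Psi_s(ha)\big)=1$. Hence $\Delta(x)=\int\phi(y)^2\tilde\Delta(x-shy)\,dy$, that is,
$$\Delta(x)-\varepsilon I=(sh)^{-m}\int_{[0;2\pi]^m}\ \sum_{j\in\mathbb Z^m}\phi\Big(\frac{x+2\pi j-t}{sh}\Big)^2\big(\tilde\Delta(t)-\varepsilon I\big)\,dt.$$
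By (12), this belongs to $\Sigma_{1+1/(sh)}$. Therefore $F-\varepsilon I=T+(\Delta-\varepsilon I)\in\Sigma_{C/h}$. This proves $(\mathcal P)$, and Theorem 2. □

## 4 Sharpness of the bound

The next result shows that, for $m\ge2$, $n\ge2$ and $k\ge3$, only the constant in Theorem 2 can be improved in the worst case.

**Theorem 6.** *There is an absolute constant $c_*>0$ with the following property. Let $m\ge2$, $n\ge2$, $k\ge3$ and $0<\varepsilon\le\mu\le c_*$. There exists a polynomial $G:\mathbb R^m\to\mathcal S^n$, of degree at most $k-1$ in each variable, with $\varepsilon I_n\le G\le I_n$ on $[-1;+1]^m$, such that:*

*(i) if $n=2$, LMI (2) is solvable only for $l\ge c_*k\,\varepsilon^{-1/4}$;*

*(ii) if $n\ge3$, then $\lambda_3(G)\ge\mu$ and $\lambda_j(G)=1$ for $j\ge4$ on the cube, and (2) is solvable only for $l\ge c_*k\,(\varepsilon\mu)^{-1/4}$.* ■

The choice $\mu=\varepsilon$ shows that $\lambda_3$ cannot be replaced by $\lambda_4$ in Theorem 2. It also shows that, for fixed $m\ge2$ and for $k\ge3$, the worst-case index at margin $\varepsilon$ has exact order $k\varepsilon^{-1/4}$ when $n=2$, and $k\varepsilon^{-1/2}$ when $n\ge3$.

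Like the scalar lower bounds in [4, 17], the proof starts from a nonnegative quartic that is not a sum of squares. We use a variant of the quartic of Choi and Lam [7], written as the positive semidefinite matrix
$$\Pi(X,Y)=\begin{pmatrix}1+X^2Y^2&-XY\\-XY&X^2+Y^2\end{pmatrix}.$$

**Lemma 7.** *There exists $\tau\in(0;1]$ with the following property. Let $0<h\le\tau$, and put $(X,Y)=(\sin hy_1,\sin hy_2)/h$. No finite matrix combination $P(y)$ of exponentials $e^{i\beta\cdot y}$, $\beta\in[-\tau;\tau]^2$, satisfies*
$$\|P(y)^HP(y)-\Pi(X,Y)\|\le\tau(1+X^2)\qquad\text{for all }y\in\mathbb R^2.$$
■

*Proof.* Otherwise, such $h$ and $P$ exist along a sequence $\tau\to0$. Since $|X|\le|y_1|$ and $|Y|\le|y_2|$, we have $\|P(y)\|\le C\langle y\rangle^2$. Moreover $P^HP\to\Pi(y_1,y_2)$ locally uniformly.

Convolution with $(2\tau)^2V(2\tau\,\cdot)$, where $V$ is taken in dimension 2, leaves $P$ unchanged. For $|\alpha|=3$, this gives
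$$\|\partial^\alpha P(y)\|\le C\tau^3\int|\partial^\alpha V(s)|\,\langle y-s/(2\tau)\rangle^2\,ds\le C\tau\langle y\rangle^2.$$
So the difference between $P$ and its Taylor polynomial of order 2 at 0 tends to 0 locally uniformly. The cone of hermitian squares of matrix polynomials of bounded degree is closed, and hence $\Pi$ belongs to it.

Evaluating $\Pi$ on the vector $(1,Z)$, we find that
$$1+X^2Y^2+X^2Z^2+Y^2Z^2-2XYZ$$
is a sum of squares of real polynomials, necessarily of degree at most 2. The absence of $X^4,Y^4,Z^4$ excludes the monomials $X^2,Y^2,Z^2$ from these polynomials. The absence of $X^2,Y^2,Z^2$ then excludes $X,Y,Z$. But $XYZ$ is not a product of two of the remaining monomials $1,XY,XZ,YZ$, a contradiction. □

*Proof of Theorem 6.* For $0<h\le g\le1$ and $\eta=h/g$, define $A_h(\delta_1,\delta_2)\in\mathcal S^2$ and $B_{h,g}(\delta_1,\delta_2)\in\mathcal S^3$ by
$$u^TA_hu=(h^4+\delta_1^2\delta_2^2)u_1^2-2h\delta_1\delta_2u_1u_2+(\delta_1^2+\delta_2^2)u_2^2,$$
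$$u^TB_{h,g}u=h^2\eta^2u_1^2-2\eta\delta_1\delta_2u_1u_2+(\delta_1^2+\delta_2^2)u_2^2+\delta_2^2u_3^2+(gu_3-\delta_1u_1)^2.$$
Put $(\delta_1,\delta_2)=h(X,Y)$. With $E=\operatorname{diag}(1,h)$, we have $E^TA_hE=h^4\Pi$, so $A_h\ge0$.

For $u=(U_1,\eta U_2,\eta U_3)$, we have
$$\frac{u^TB_{h,g}u}{h^2\eta^2}=U_1^2-2XYU_1U_2+(X^2+Y^2)U_2^2+Y^2U_3^2+\eta^{-2}(U_3-XU_1)^2.$$
As $\eta\le1$, the last two terms add up to at least $X^2Y^2U_1^2/(1+Y^2)$. The inequality
$$(1+Y^2+X^2Y^2)(X^2+Y^2)\ge X^2Y^2(1+Y^2)$$
then shows that $B_{h,g}\ge0$. Let $E$ now be the matrix of $(U_1,U_2)\mapsto(U_1,\eta U_2,\eta XU_1)$. Then $E^TB_{h,g}E=(h^4/g^2)\Pi$. In both cases, $\|E\|^2\le1+X^2$.

Let $G^\circ$ be either $A_h+\gamma I$ with $0\le\gamma\le\tau h^4$, or $B_{h,g}+\gamma I$ with $0\le\gamma\le\tau h^4/g^2$. We claim that, for every integer $q\ge1$,
$$G^\circ(\cos qx_1,\cos qx_2)\in\Sigma_r\quad\Longrightarrow\quad(r+q)h>\tau q. \tag{14}$$
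Indeed, the hypothesis implies $E^TG^\circ E\in\Sigma_{r+q}$. Divide by $h^4$, or by $h^4/g^2$ respectively, and substitute $x_j=(\pi/2-hy_j)/q$. We obtain a function $P$ satisfying the inequality of Lemma 7, with frequencies at most $(r+q)h/q$ in each variable. If this number were at most $\tau$, we would also have $h\le\tau$, contradicting the lemma.

Take $c_*=\tau^{3/2}/24$ and $q=\lfloor(k-1)/2\rfloor\ge k/4$.

- In case (i), let $h^4=9\varepsilon/\tau$ and $G^\circ=A_h+9\varepsilon I$.
- In case (ii), let $g^2=9\mu/\tau$, $h^4=81\varepsilon\mu/\tau^2$ and $G^\circ=B_{h,g}+9\varepsilon I$.

These choices meet the conditions above. With the Chebyshev polynomial $T_q$, put
$$G(\delta)=\tfrac19G^\circ\big(T_q(\delta_1),T_q(\delta_2)\big),$$
and append an identity block if $n>3$. The traces of $A_h$ and $B_{h,g}$ are at most 6 on the square, so $\varepsilon I\le G\le I$. In case (ii), the third diagonal entry shows that $\lambda_3(G)\ge g^2/9\ge\mu$.

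If (2) is solvable for an index $l\ge k$, then Lemma 1(i) and (14) give $2lh\ge(l-1+q)h>\tau k/4$. Thus $l>\tau k/(8h)$, which implies both bounds. □

## 5 Representations of matrix-valued polynomials with bounded degree

Statement $(\mathcal P)$ does not refer to the particular LMI (2). It also bounds the degrees in the usual representations on the torus and on the cube. For complex matrices, our bound involves the second eigenvalue instead of the third.

**Theorem 8.** *(i) Let $F:\mathbb T^m\to\mathcal H^n$ be a trigonometric polynomial of degree at most $d$, with $d\ge1$ and $0<F\le I_n$. Then $F\in\Sigma_r$ for $r=Cd\max(\lambda_1\lambda_2)^{-1/4}$, where $\lambda_j=1$ if $j>n$. If $F$ takes its values in $\mathcal S^n$, then $\lambda_2$ may be replaced by $\lambda_3$.*

*(ii) Under the hypotheses of Theorem 2, there are real matrix polynomials $P_J$, of degree at most $Ck\omega^{-1/4}$ in each variable, such that*
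$$G(\delta)=\sum_{J\subset\{1,\dots,m\}}\ \prod_{j\in J}(1-\delta_j^2)\ P_J(\delta)^TP_J(\delta).$$
■

*Proof.* The real case of (i) follows from $(\mathcal P)$. In the hermitian case, apply it to the real symmetric matrix
$$\begin{pmatrix}\operatorname{Re}F&-\operatorname{Im}F\\\operatorname{Im}F&\operatorname{Re}F\end{pmatrix}.$$
A constant unitary matrix conjugates it to $\operatorname{diag}(F,\bar F)$, so its third eigenvalue is $\lambda_2(F)$. It remains to extract the first block.

For (ii), write $G(\cos x)=P(x)^TP(x)$ with $P$ real, by stacking the real and imaginary parts of the factor given by (i). Decompose $P(x)=\sum_J\prod_{j\in J}\sin x_j\,P_J(\cos x)$. Averaging over the sign changes of the $x_j$ removes the cross terms. □

## 6 Convergence rates in robust semidefinite programming

Let $G(v,\delta)\in\mathcal S^n$ and $g(v,\delta)\in\mathbb R$ be affine in the decision variable $v\in\mathbb R^p$, and polynomial in $\delta$. The worst-case optimal value is
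$$\gamma_\infty=\inf\{\gamma:\ \exists v,\ \forall\delta\in[-1;+1]^m,\ G(v,\delta)>0,\ g(v,\delta)<\gamma\}.$$
Let $\gamma_l$ be the infimum of those $\gamma$ for which, for some $v$, the LMI (2) of index $l$ is solvable both for $G(v,\cdot)$ and for $\gamma-g(v,\cdot)$. This is the semidefinite program of [3, Corollary 7], where $\gamma_l$ is shown to decrease to $\gamma_\infty$. (The constant 1 is given another diagonal coefficient matrix there. The division in the proof of Lemma 1 shows that this changes nothing.)

**Corollary 9.** *Assume that $\gamma_\infty$ is finite, and that there exist $\bar v$ and $v^*$ such that, on the whole cube,*
$$G(\bar v,\delta)>0,\qquad G(v^*,\delta)\ge0,\qquad g(v^*,\delta)\le\gamma_\infty.$$

*(i) One has $0\le\gamma_l-\gamma_\infty=O(l^{-2})$.*

*(ii) If $\dim\ker G(v^*,\delta)\le2$ on the cube, in particular if $n\le2$, then $\gamma_l-\gamma_\infty=O(l^{-4})$.*

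*(iii) For $m\ge3$, the order in (i) is attained by a program with $n=3$, and the order in (ii) by a program with $n=2$.*

*The implied constants depend on the program.* ■

*Proof.* Lemma 1(i) gives $\gamma_l\ge\gamma_\infty$. For $0<s\le\frac12$, let $v_s=(1-s)v^*+s\bar v$. There are $b,b'>0$, independent of $s$, such that on the cube
$$G(v_s,\cdot)\ge\tfrac12G(v^*,\cdot)+bsI,\qquad\gamma_\infty+b's-g(v_s,\cdot)\ge s.$$
Both left-hand sides are bounded uniformly in $s$, so a fixed factor normalizes them.

For the scalar constraint, $\omega$ is at least a constant times $s$. For the matrix constraint, $\omega$ is at least a constant times $s^2$. Under the hypothesis of (ii), it is at least a constant times $s$, because $\lambda_3(G(v^*,\cdot))$ has a positive minimum when $n\ge3$. By Theorem 2, we have $\gamma_l\le\gamma_\infty+b's$, with $s$ of order $l^{-2}$ in case (i) and $l^{-4}$ in case (ii).

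For (iii), take $p=1$, $g(v,\delta)=v$ and $G(v,\delta)=G_*(\delta)+vI$. Here $G_*$ is obtained either from $B_{h,h}$ or from $A_h$ by replacing $h$ with $\delta_3$. Both choices are polynomial in $\delta$ and vanish at 0. They are positive semidefinite on the cube, since a change of sign of $\delta_3$ amounts to a change of sign of $u_3$ or of $u_2$, respectively. Hence $\gamma_\infty=0$, and the hypotheses hold with $v^*=0$ and $\bar v=1$.

Restrict to $\delta_3=h=\tau/l$, and apply Lemma 1(i) and (14) with $q=1$ and $r=l-1$. We get $\gamma_l\ge\tau^3l^{-2}$ for the first choice, and $\gamma_l\ge\tau^5l^{-4}$ for the second. □

## A Appendix

*Proof of Lemma 4.* We may assume $B=1$. It suffices to find $\Lambda\ge2$, depending on $m$ only, such that $p+\Lambda|y|^4$ is a sum of squares. Indeed, write these squares as $(L_j+M_j)^2$, with $L_j$ affine and $M_j$ a quadratic form. The terms of degree 4 give $\sum M_j^2=\Lambda|y|^4$, and the required identity follows. Integration over the unit sphere bounds $\sum\|M_j\|^2$.

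Let $y_*$ minimize $p+\Lambda|y|^4$, and put $\rho=|y_*|$. The minimum is at least $(\Lambda-1)\rho^4$; call it $\sigma^4$, with $\sigma\ge0$. Then $\Lambda\rho^4\le2\sigma^4$ and $\rho\le\sigma$. Expand
$$p(y_*+v)=p_0+p_1(v)+p_2(v)+p_3(v)$$
into homogeneous parts, and put $s=y_*\cdot v$. Stationarity gives $p_1(v)=-4\Lambda\rho^2s$. Hence
$$p(y_*+v)+\Lambda|y_*+v|^4=\sigma^4+p_2+p_3+\frac\Lambda3|v|^4+2\Lambda(\rho^2|v|^2-s^2)+6\Lambda\Big(s+\frac{|v|^2}3\Big)^2. \tag{15}$$
The last two terms are sums of squares.

Let $t_0=\Lambda^{1/12}\sigma$. Then $p_0\le t_0^4$, $\rho\le t_0$ and $|p_1(v)|\le4\Lambda\rho^3|v|\le7t_0^3|v|$. Apply the hypothesis at the points $y_*\pm te$, where $|e|=1$ and $t>t_0$. This gives
$$t^3|p_3(e)|\le p_0+t|p_1(e)|+t^2p_2(e)+(\rho+t)^4\le t^2p_2(e)+24t^4.$$
Put $Q(v)=p_2(v)+25t_0^2|v|^2$. Letting $t$ decrease to $t_0$ shows that $Q(e)\ge t_0^2$. Letting $t$ decrease to $\sqrt{Q(e)}$ then gives $|p_3(e)|\le25\sqrt{Q(e)}$.

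Choose orthonormal coordinates in which $Q=\sum a_i^2v_i^2$, with $a_1\ge\dots\ge a_m\ge0$. On the subspace $v_1=\dots=v_{i-1}=0$, we have $|p_3(v)|\le25a_i|v|^3$. So the monomials of $p_3$ whose first variable is $v_i$ have coefficients at most $Ca_i$ in modulus. We may therefore write $p_3=2\sum a_iv_iN_i(v)$, with quadratic forms $N_i$ of norm at most $C$. Then
$$Q+p_3+C_5|v|^4=\sum_i(a_iv_i+N_i)^2+\Big(C_5|v|^4-\sum_iN_i^2\Big).$$
For $C_5$ large enough, independently of $\Lambda$, the last bracket is a positive semidefinite quadratic form in the products $v_iv_j$. The whole expression is then a sum of squares.

Consequently, (15) is a sum of squares plus
$$\sigma^4-25\Lambda^{1/6}\sigma^2|v|^2+(\Lambda/3-C_5)|v|^4.$$
This quadratic form in $(\sigma^2,|v|^2)$ is positive semidefinite as soon as $4(\Lambda/3-C_5)\ge625\Lambda^{1/3}$, which holds for large $\Lambda$. □
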